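\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\mathsf{P}}
\newcommand{\Fa}{\mathsf{F}}
\title{Sharp Conditions for Honest Effort by Farsighted Agents\\ under Multi-Stage Selective Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent facing a ladder of tests can raise its score by improvement, which lasts, or by gaming, which is cheaper but temporary. Huang, Alkarmi and Liu gave a sufficient condition under which a myopic agent that never games earns at least as much as a myopic agent that never improves. They left open how an optimal agent behaves. We answer this question for both discounted and long-run average utility. Let $c^+$ and $c^-$ be the unit costs of improvement and gaming, $\gamma$ the retention factor and $\beta\le1$ the discount factor. If $c^-\le(1-\beta\gamma)c^+$, no ladder makes improvement strictly preferable. Otherwise there is an explicit critical height $M^*$. Below $M^*$, a fine ladder of sufficiently accurate classifiers makes a no-gaming policy exactly optimal among all policies, and that policy concentrates at the top level. Above $M^*$, no ladder of sufficiently accurate classifiers keeps an optimal agent at the top. For classifiers with any fixed amount of noise, we also find the best average utilities on long ladders to leading order, which gives a sharp condition on the threshold increment.
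\end{abstract}

\section{Introduction}\label{sec:intro}

People who know how they will be evaluated adapt to the evaluation. A trainee facing a series of certification exams may master the material or may memorize leaked answers. Strategic classification \cite{hardt,kleinberg} calls the first response \emph{improvement} and the second \emph{gaming}. In a single test, the two have the same effect on the score, and the cheaper one wins. Over a series of tests they differ, because part of what was learned is still there next time.

Huang, Alkarmi and Liu \cite{HAL} model such a series as a ladder of selective classifiers, each of which promotes the agent, demotes it, or abstains. Their main result \cite[Theorem 4.3]{HAL} compares two myopic agents, one that never games (NG) and one that never improves (NI). When the threshold increment is below a certain bound, the first has at least the long-run utility of the second. This does not show that an agent would choose honesty, since it may plan ahead, combine the two actions, or fail on purpose. They state the behavior of a farsighted agent as an open question.

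The closest result on farsighted agents is by the same authors \cite{HAL2} and concerns noise-free threshold tests. They prove that no improvement occurs if $c^-<(1-\beta\gamma)c^+$. They construct honest ladders when holding a level itself raises the agent's attribute (a ``leg-up''). Without a leg-up, as in \cite{HAL}, they give an upper bound on the attribute that can be sustained and a heuristic search for thresholds. Appendix~\ref{app:related} discusses further related work.

This paper makes the following contributions.
\begin{enumerate}
\item We identify the most profitable ways of abandoning honest effort temporarily. They determine a critical height $M^*$, which has a closed form over a wide range of parameters (Proposition~\ref{prop:rho}).
\item We strengthen the comparison of two myopic policies to optimality of an NG policy among \emph{all} policies, for accurate classifiers. The conditions on both the costs and the ladder height are sharp (Theorem~\ref{thm:main}).
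\item With no assumption of accuracy, we give a condition under which the myopic NG agent of \cite{HAL} beats every NI policy. On long ladders, the best NG policy wins by a margin linear in the number of levels exactly when $c^->(1-\gamma)c^+$ and the increment is below $2r/((1-\gamma)c^+)$, where $r$ is the reward per level (Theorem~\ref{thm:noisy}).
\item We show that $M^*$ is the exact feasibility threshold of the design problem of \cite{HAL2} without leg-up (Corollary~\ref{cor:threshold}).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{HAL}, with time indexed from $t=1$.

\paragraph{Agent} The agent enters period $t$ at level $i_{t-1}\in\{1,\dots,I\}$, $I\ge2$, with attribute $x_t$. It starts from $i_0=1$ and $x_1=0$. It chooses a post-response attribute $y_t\ge x_t$ and an observable feature $z_t\ge y_t$. Thus $y_t-x_t$ is its improvement and $z_t-y_t$ its gaming, with unit costs $c^+>c^->0$. The next attribute is $x_{t+1}=\gamma y_t$, where $\gamma\in(0,1)$.

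\paragraph{Classifier} A \emph{ladder} has thresholds $0\le\mu_1\le\dots\le\mu_I$, and its \emph{height} is $M=\mu_I$. At level $i$, with margin $w=z_t-\mu_i$, the outcome is $+1$ or $-1$ with respective probabilities
\begin{equation}\label{eq:logistic}
p^+(w)=\bigl(1-h(\sigma(\alpha w))\bigr)\sigma(\alpha w),\qquad
p^-(w)=\bigl(1-h(\sigma(\alpha w))\bigr)\bigl(1-\sigma(\alpha w)\bigr),
\end{equation}
and is $0$ (abstention) otherwise. Here $\sigma$ is the sigmoid and $\alpha>0$ is the sharpness. The abstention function $h:[0,1]\to[0,1]$ is continuous, with $h(s)\le C_h(s(1-s))^\tau$ for some $C_h$ and some $\tau\in(0,1]$. This includes the Gini, entropy and polynomial functions of \cite{HAL}. For $w\ge0$ it follows that
\begin{equation}\label{eq:tail}
\max\{1-p^+(w),\,1-p^-(-w)\}\le(C_h+1)e^{-\tau\alpha w}.
\end{equation}

\paragraph{Temporal dynamics} The new level $i_t$ is $i_{t-1}$ plus the outcome, clipped to $\{1,\dots,I\}$. The payoff in period $t$ is $ri_t-c^+(y_t-x_t)-c^-(z_t-y_t)$, with $r>0$. We call $I-i_t$ the \emph{depth}, and say that a test at level $i$ \emph{succeeds} if the next level is $\min\{i+1,I\}$.

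Our main theorem does not need the form \eqref{eq:logistic}. It applies to any classifiers that move the agent by at most one level, with probabilities continuous in $z$, and that have the following property.

\begin{definition}[Accuracy]
The classifiers are \emph{$(\delta,\epsilon)$-accurate} if, at every level $i$,
\begin{enumerate}[(a)]
\item a feature $z\ge\mu_i+\delta$ succeeds with probability at least $1-\epsilon$;
\item a feature $z<\mu_i-\delta$ leads to level $\max\{i-1,1\}$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{definition}
By \eqref{eq:tail}, the classifiers \eqref{eq:logistic} are $(\delta,(C_h+1)e^{-\tau\alpha\delta})$-accurate for every $\delta>0$.

\paragraph{Agent policy} Policies may be randomized and may depend on the whole history. A policy is NG if always $z_t=y_t$, and NI if always $y_t=x_t$. For $\beta\in(0,1)$, its utility is the expected sum of payoffs with weights $\beta^{t-1}$. For $\beta=1$, its utility $\hat u$ is the lower limit of the expected average payoff, the long-run criterion of \cite[Theorem 4.3]{HAL}. ``Optimal'' always means optimal among all policies. We write
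\[
\kappa:=(1-\beta\gamma)c^+,\qquad [n]:=1+\beta+\dots+\beta^{n-1},\qquad[0]:=0 .
\]

\section{Optimal Lapses and the Critical Height}\label{sec:lapse}

\subsection{The rental cost of an attribute}
Since $x_{t+1}=\gamma y_t$,
\begin{equation}\label{eq:rent}
\sum_{t=1}^T\beta^{t-1}c^+(y_t-x_t)=\kappa\sum_{t=1}^T\beta^{t-1}y_t+\beta^T\gamma c^+y_T-c^+x_1 .
\end{equation}
Buying the attribute at price $c^+$ therefore amounts to renting it at price $\kappa$, the classical user cost of capital \cite{jorgenson}. Define the \emph{net payoff}
\[
v_t:=ri_t-\kappa y_t-c^-(z_t-y_t).
\]
For $\beta<1$, the utility equals $c^+x_1+\E\sum_t\beta^{t-1}v_t$. (Expand $y_t$ in past improvements and apply Tonelli's theorem.) For $\beta=1$, the utility is at most the long-run average of $\E v_t$, with equality when $y_t$ is bounded.

The inequality $\kappa<c^-$ does not by itself rule out gaming. The constraint $y_{t+1}\ge\gamma y_t$ makes the agent keep paying rent in periods when it has no use for the attribute. An agent that plans to fail some tests may therefore prefer to game the others.

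\subsection{Lapses}
Consider an agent at the top of a noise-free ladder whose thresholds all equal $M$. Suppose that it stops improving for $T$ periods, so that after $t$ periods its attribute falls short by $(1-\gamma^t)M$. In each period it either passes by gaming ($\Pa$) or fails ($\Fa$). Afterwards it returns to honest effort. We call the word $\omega\in\{\Pa,\Fa\}^T$ a \emph{lapse}.

Put $f_t=\one\{\omega_t=\Fa\}$ for $t\le T$, and $f_t=0$ for $t>T$. The depth follows
\begin{equation}\label{eq:nu}
\nu_0=0,\qquad \nu_t=\begin{cases}\nu_{t-1}+1&f_t=1,\\(\nu_{t-1}-1)_+&f_t=0.\end{cases}
\end{equation}
With gaming cost $c$, the lapse saves $MS_c(\omega)$ in effort and loses $rL(\omega)$ in reward, where
\[
S_c(\omega):=\sum_{t=1}^T\beta^{t-1}(1-\gamma^t)\bigl(\kappa-c(1-f_t)\bigr),\qquad L(\omega):=\sum_{t\ge1}\beta^{t-1}\nu_t .
\]

\begin{definition}[Critical height]
For $c\ge\kappa$, let $\rho(c)$ be the supremum of $S_c(\omega)/L(\omega)$ over lapses that contain an $\Fa$. For $c^->\kappa$, the \emph{critical height} is $M^*:=r/\rho(c^-)$.
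\end{definition}

\begin{proposition}\label{prop:rho}
Let $c^->\kappa$.
\begin{enumerate}[(a)]
\item The supremum defining $\rho(c^-)$ can be restricted to the words $\Pa^a(\Fa\Pa)^j\Fa^k$ and $\Pa^a(\Fa\Pa)^j\Pa\Fa^k$ with $a,j\ge0$ and $k\ge1$.
\item $\dfrac r\kappa\le M^*\le\dfrac r{(1-\gamma)\kappa}$. Moreover, $M^*$ is continuous in $c^-$ and tends to $r/\kappa$ as $c^-\downarrow\kappa$.
\item If $c^-\ge\kappa\bigl(1+\frac{\beta}{4(1-\gamma)}\bigr)$, then $M^*=\dfrac{r}{(1-\gamma)(1-\beta\gamma)c^+}$.
\item If $\beta=1$ and $c^-\le\kappa\min\{\frac53,1+\gamma\}$, then $M^*=\dfrac r{2\kappa-c^-}$.
\end{enumerate}
\end{proposition}

Part (a) says that the most tempting lapse has three phases. The agent first games to stay on top while its attribute decays. It then alternates between the top two levels, and finally drops several levels before it starts learning again. When gaming is relatively expensive, as in (c), only skipping a single test matters. When gaming is cheap, as in (d), the binding deviation is to alternate indefinitely.

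\section{Incentivizing a Farsighted Agent in the Long Term}\label{sec:long}

\subsection{Optimality of honest effort}

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1]$.
\begin{enumerate}[(a)]
\item If $c^-\le\kappa$, then on every ladder, every policy is matched or beaten by an NI policy.

\item Let $c^->\kappa$, $0<M<M^*$ and $0<\mu_1\le\min\{(1-\gamma)M,\,r/(2c^-)\}$. For every sufficiently small $\eta>0$ there is $\xi>0$ with the following property. Take any ladder that rises from $\mu_1$ to $M$ in increments of at most $\eta$, with $(\delta,\epsilon)$-accurate classifiers and $\delta+\epsilon[I]\le\xi$. Then there are targets $b_i\in[\mu_i-\eta,\mu_i+\eta]$ such that:
\begin{enumerate}[(i)]
\item The NG policy $y_t=z_t=b_{i_{t-1}}$ is feasible and optimal, and is strictly better than every NI policy.
\item Under this policy, each test succeeds with probability at least $1-p$, where $p=4\kappa\eta/r<1/3$. The long-run frequency of level $i$ is at most $(p/(1-p))^{I-i}$.
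\item If $\beta<1$, every optimal policy almost surely never games. If $\beta=1$, the long-run average of expected gaming is zero under every optimal policy.
\end{enumerate}

\item Let $c^->\kappa$ and $M>M^*$. There is $\xi>0$ such that, on every ladder of height $M$ with $(\delta,\epsilon)$-accurate classifiers and $\delta+\epsilon\le\xi$, every optimal policy satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Prob(i_t<I)\ge\xi .
\]
\end{enumerate}
\end{theorem}

Part (b) answers the open question of \cite{HAL}. The agent may combine both actions freely and plan arbitrarily far ahead, yet its optimal amount of gaming is exactly zero. Evenly spaced ladders are covered. For the classifiers \eqref{eq:logistic}, the accuracy hypothesis holds once $\alpha$ exceeds a finite bound. For fixed $\eta$, this bound is independent of $I$ when $\beta<1$ and is $O(\log I)$ when $\beta=1$. In contrast with \cite[Theorem 4.3]{HAL}, the reward may be arbitrarily large, and the cost ratio $c^-/c^+$ may be anything above $1-\beta\gamma$.

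Parts (a) and (c) show that neither condition can be relaxed. Part (a) is the elementary direction, and is essentially \cite[Proposition 2.1]{HAL2}. In part (c), $\xi$ depends on neither the number of levels nor their spacing, so no other choice of thresholds does better than a fine even ladder.

\subsection{Long-term utility under arbitrary noise}

We now return to the setting of \cite[Theorem 4.3]{HAL}: $\beta=1$, thresholds $\mu_i=(i-1)\Delta\mu$, and classifiers \eqref{eq:logistic} with any $\alpha$. Here $\kappa=(1-\gamma)c^+$. Define
\[
K:=\sup_{w\ge0}w\bigl(1-p^-(-w)\bigr),\qquad
\Psi(c):=\min\Bigl\{cM,\ \frac r2+(I-2)\min\Bigl\{r,\frac{c\,\Delta\mu}2\Bigr\}\Bigr\}.
\]
By \eqref{eq:tail}, $K=O(1/\alpha)$.

A \emph{target policy} sets $y_t=z_t=\max\{x_t,b_{i_{t-1}}\}$ for given numbers $b_i\ge0$. The myopic NG agent on an incremental ladder \cite[Definition 4.1]{HAL} is such a policy, with $b_i$ its one-shot target at level $i$. Let $Y=\max_ib_i$. Over levels $i$ and features $z\in[b_i,Y]$, let $p$ be the largest probability of demotion, and let $d$ be the smallest expected gain in level at a level below $I$.

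\begin{theorem}\label{thm:noisy}
In this setting the following hold.
\begin{enumerate}[(a)]
\item A target policy with $d>0$ has higher utility than every NI policy, by a margin of at least
\[
\Psi(c^-)-\kappa Y-\frac{rp}d-c^-K ,
\]
whenever this quantity is positive.
\item Fix $\Delta\mu>0$ and all other parameters, and let $I\to\infty$. The supremum of $\hat u$ over a class of policies is
\[
I\Bigl(r-\frac{c\,\Delta\mu}2\Bigr)_++O(\sqrt I),
\]
with $c=\kappa$ for NG policies, $c=c^-$ for NI policies, and $c=\min\{\kappa,c^-\}$ for all policies. Hence the best NG utility exceeds the best NI utility by a margin linear in $I$ if and only if
\[
c^->(1-\gamma)c^+\qquad\text{and}\qquad\Delta\mu<\frac{2r}{(1-\gamma)c^+}.
\]
In that case it is also within $O(\sqrt I)$ of the unrestricted optimum.
\end{enumerate}
\end{theorem}

Part (a) applies to the honest agent of \cite{HAL}, but its opponent is now any NI policy. For example, take $h(s)=4s(1-s)$, $\alpha=4$, $\gamma=0.9$, $c^+=0.8$, $c^-=0.75$, $r=1$, $M=3$, $I=10$ and $b_i=\mu_i+1$. Then $d>0.89$, $p<0.017$, $K\le5/(4e)$ and $\Psi(c^-)=1.5$, so the margin exceeds $0.8$.

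Part (b) gives a necessary and sufficient condition on the increment that involves neither $\alpha$ nor $h$. Its ladders eventually exceed the critical height. Accordingly, the NG policy in its proof does not stay at the top, but alternates between spells of work and rest.

\subsection{Noise-free threshold tests}

In \cite{HAL2}, an agent at level $i$ is promoted if $z\ge\mu_{i+1}$, is demoted if $z<\mu_i$, and otherwise stays. With zero leg-up, the rest of that model is ours with $\beta<1$, up to a constant in the reward. Their problem $\mathbf P(M,r)$ asks for a ladder such that, from the lowest level and any initial attribute, the optimal agent never games, eventually remains at the top, and has $\liminf_ty_t\ge M$.

\begin{corollary}\label{cor:threshold}
Let $c^->\kappa$. With zero leg-up and nondecreasing thresholds, $\mathbf P(M,r)$ is feasible if $0<M<M^*$ and infeasible if $M>M^*$.
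\end{corollary}

The earlier bound \cite[Theorem 4.1]{HAL2} gives infeasibility for $M\ge r/((1-\beta)(1-\gamma)^2c^+)$. By Proposition~\ref{prop:rho}(b), this exceeds $M^*$ by a factor of at least $(1-\beta\gamma)/((1-\beta)(1-\gamma))$. For $\beta=\gamma=0.9$, $c^+=0.8$, $c^-=0.75$ and $r=1$, the earlier bound is $1250$, while Proposition~\ref{prop:rho}(c) gives $M^*\approx65.8$.

\section{Conclusion and Limitation}

Threshold design alone can make honest effort optimal for a farsighted agent, provided that renting the attribute is cheaper than gaming and the ladder stays below $M^*$. Exact optimality is proved only for sufficiently accurate classifiers and a small positive first threshold, and the case $M=M^*$ is not decided. The converse concerns holding the top level. It does not bound the attribute of an agent that cycles among levels. For very noisy classifiers we compare utilities but do not identify the optimal policy. Finally, Theorem~\ref{thm:noisy}(a) has a stronger conclusion than \cite[Theorem 4.3]{HAL}, but we do not claim that its hypothesis follows from theirs.

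\begin{thebibliography}{99}
\bibitem{HAL} Z.~Huang, L.~Alkarmi and M.~Liu. Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202, 2026.
\bibitem{HAL2} Z.~Huang, L.~Alkarmi and M.~Liu. Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. arXiv:2602.11439, 2026.
\bibitem{hardt} M.~Hardt, N.~Megiddo, C.~Papadimitriou and M.~Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem{kleinberg} J.~Kleinberg and M.~Raghavan. How do classifiers induce agents to invest effort strategically? \emph{EC}, 2019.
\bibitem{ahmadi} S.~Ahmadi, H.~Beyhaghi, A.~Blum and K.~Naggita. On classification of strategic agents who can both game and improve. arXiv:2203.00124, 2022.
\bibitem{harris} K.~Harris, H.~Heidari and Z.~S.~Wu. Stateful strategic regression. \emph{NeurIPS}, 2021.
\bibitem{xie} T.~Xie, X.~Tan and X.~Zhang. Algorithmic decision-making under agents with persistent improvement. arXiv:2405.01807, 2024.
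\bibitem{jorgenson} D.~W.~Jorgenson. Capital theory and investment behavior. \emph{American Economic Review} 53(2), 1963.
\bibitem{arrow} K.~J.~Arrow. Optimal capital policy with irreversible investment. Technical Report 146, Institute for Mathematical Studies in the Social Sciences, Stanford University, 1966.
\bibitem{veinott} A.~F.~Veinott, Jr. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. \emph{Management Science} 12(3), 1965.
\bibitem{ww} H.~M.~Wagner and T.~M.~Whitin. Dynamic version of the economic lot size model. \emph{Management Science} 5(1), 1958.
\bibitem{puterman} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Improvement and gaming.} One-shot models with both kinds of action include \cite{kleinberg,ahmadi}. Harris, Heidari and Wu \cite{harris} show that accumulating effort enlarges the set of behaviors that linear scores can incentivize. Xie, Tan and Zhang \cite{xie} study persistent improvement against one threshold, with extensions to manipulation and forgetting. These models have no promotion and demotion. The ladder model is from \cite{HAL}, and the role of $(1-\beta\gamma)c^+$ in it was identified in \cite{HAL2}.

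\paragraph{Investment and inventory theory.} Several of our tools are classical. The rental form \eqref{eq:rent} goes back to \cite{jorgenson}, and the effect of the irreversibility constraint to \cite{arrow}. Solving a problem without that constraint and then checking that its targets are attainable is the base-stock argument of Veinott \cite{veinott}. Splitting a plan into runs at the points where a state variable vanishes is familiar from lot sizing \cite{ww}. Verification through a solution of the optimality equation is standard \cite{puterman}. Veinott's argument alone does not reach $M^*$, because above height $r/\kappa$ an agent free to shed its attribute would skip tests. Lemma~\ref{lem:lapse} is what accounts for the constraint.

\section{Supplementaries of Section~\ref{sec:lapse}}

\subsection{Auxiliary Lemmas}
Let $\ell(n):=[n]+[n+1]$. This function is increasing and at least $1$.

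\begin{lemma}\label{lem:loss}
$L(\omega)=\sum_t\beta^{t-1}f_t\,\ell(\nu_{t-1})$. In particular, $L(\Fa^k)=[k]^2$.
\end{lemma}
\begin{proof}
Start from the word of passes and insert the failures in chronological order. Inserting a failure at time $t$, with $\nu_{t-1}=n$, changes $\nu_{t+s}$ from $(n-1-s)_+$ to $(n+1-s)_+$ for all $s\ge0$. This adds $\beta^{t-1}([n]+[n+1])$ to $L$. For $\Fa^k$, use $\beta^{t-1}\ell(t-1)=[t]^2-[t-1]^2$.
\end{proof}

\begin{lemma}[Lapse inequality]\label{lem:lapse}
Let $c\ge\kappa$ and $m>0$. Let $f_t\in\{0,1\}$ be arbitrary, with $\nu_t$ given by \eqref{eq:nu}. If $u_0=0$ and $0\le u_t\le(1-\gamma)m+\gamma u_{t-1}$, then for every $T$,
\[
\sum_{t=1}^T\beta^{t-1}u_t\bigl(\kappa-c(1-f_t)\bigr)\le m\rho(c)\sum_{t=1}^T\beta^{t-1}f_t\,\ell(\nu_{t-1}).
\]
\end{lemma}
\begin{proof}
The left side is linear on a polytope in $\mathbb R^T$, so it suffices to consider a vertex. At a vertex at least $T$ constraints are tight. The two constraints on $u_t$ cannot both be tight, so exactly one is, for each $t$. Hence $\{t:u_t>0\}$ splits into maximal runs $t_0+1,\dots,t_0+k$ on which $u_{t_0+s}=m(1-\gamma^s)$.

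Let $\omega$ be the word that $f$ defines on such a run. The run contributes $\beta^{t_0}mS_c(\omega)\le\beta^{t_0}m\rho(c)L(\omega)$. This also holds if $\omega$ has no $\Fa$, since then $S_c(\omega)\le0$. The recursion \eqref{eq:nu} is monotone, so the depths of $\omega$, which start from $0$, are at most the actual depths $\nu_{t_0+s}$. By Lemma~\ref{lem:loss}, $\beta^{t_0}L(\omega)$ is at most the run's part of the sum on the right. Add over the runs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rho}}
Write $c=c^-$, and for $s>0$ put $G(\omega)=S_c(\omega)-sL(\omega)$.

\emph{Part (a).} Let $\omega$ maximize $G$ over words of length at most $T$, and suppose $G(\omega)>0$. It suffices to show that $\omega$ has one of the stated forms. Deleting a final $\Pa$ increases $G$, so $\omega$ ends in $\Fa$.

First we show that $\omega$ never passes from a depth of $2$ or more. Otherwise it has $\Fa\Pa$ at positions $(t,t+1)$ with $\nu_{t-1}\ge1$, and $\Pa\Fa$ at positions $(t',t'+1)$ for some $t'>t$. Put
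\[
\psi_t=c\bigl(\beta-1+\gamma^t(1-\beta\gamma)\bigr)+2s ,
\]
which is strictly decreasing in $t$. Swapping the first pair lowers $\nu_t$ by $2$ and changes no other depth, so it changes $G$ by $\beta^{t-1}\psi_t$. Swapping the second pair raises $\nu_{t'}$ by at most $2$ and raises no other depth, so it changes $G$ by at least $-\beta^{t'-1}\psi_{t'}$. Optimality gives $\psi_t\le0\le\psi_{t'}$, a contradiction.

So $\omega$ consists of blocks $\Pa$ and $\Fa\Pa$, each starting and ending at depth $0$, followed by some $\Fa^k$. A block $\Fa\Pa$ at position $t$ is worth $\beta^{t-1}\chi_t$ more than $\Pa\Pa$, where $\chi_t=c(1-\gamma^t)-s$ is strictly increasing. If $\omega$ has this block at $t$, then $\chi_t\ge0$, so no two consecutive $\Pa$ blocks occur later.

The blocks $\Fa\Pa,\Pa,\Fa\Pa$ cannot occur consecutively either. Suppose they start at $t$. Neither delaying the first failure by one period nor advancing the second by one period increases $G$. Hence $\chi_t-\beta\chi_{t+1}\ge0\ge\chi_{t+2}-\beta\chi_{t+3}$. This is impossible, because $\chi_t-\beta\chi_{t+1}$ is strictly increasing. Only the two stated forms remain.

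\emph{Part (b).} For $c\ge\kappa$ we have $S_c(\omega)\le\kappa\sum_t\beta^{t-1}f_t\le\kappa L(\omega)$, and the word $\Fa$ has ratio $(1-\gamma)\kappa$. So $(1-\gamma)\kappa\le\rho\le\kappa$. As a finite supremum of affine functions, $\rho$ is convex, and hence continuous on $(\kappa,\infty)$. The ratio of $\Pa^a\Fa$ tends to $\kappa(1-\gamma^{a+1})$ as $c\downarrow\kappa$, and $a$ is arbitrary.

\emph{Parts (c) and (d).} Let $B=\sup_{k\ge0}(\kappa[k]-s[k]^2)\ge0$. We claim that
\begin{equation}\label{eq:cert}
s\ge(1-\gamma)\kappa\quad\text{and}\quad\beta B\le c-\kappa\qquad\Longrightarrow\qquad\rho(c)\le s .
\end{equation}
Take a word as in (a) and a suffix that starts at a block boundary, after $t$ letters. Put $v=1-\gamma^t$. We show by backward induction that the suffix contributes at most $\beta^tBv$ to $G$. The case $t=0$ then proves \eqref{eq:cert}.

The suffix $\Fa^k$ contributes $\beta^t$ times
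\[
\kappa\sum_{j=1}^k\beta^{j-1}(1-\gamma^j+\gamma^jv)-s[k]^2 ,
\]
which is affine in $v$. At $v=0$ it is nonpositive, since $\kappa(1-\gamma^j)\le sj$ and $\sum_{j\le k}\beta^{j-1}j\le L(\Fa^k)$. At $v=1$ it is at most $B$. So it is at most $Bv$. A suffix beginning with $\Pa$ contributes at most $\beta^t(1-\gamma^{t+1})(\beta B-(c-\kappa))\le0$. A suffix beginning with $\Fa\Pa$ contributes the amount for $\Fa^1$ plus such a nonpositive term. This completes the induction.

For (c), take $s=(1-\gamma)\kappa$. Then $B\le\kappa^2/(4s)=\kappa/(4(1-\gamma))$, so \eqref{eq:cert} applies, and (b) gives the matching bound. For (d), take $s=2\kappa-c$. The hypothesis gives $s\ge(1-\gamma)\kappa$ and $\kappa\le3s$. The supremum defining $B$ is then attained at $k=1$, so $B=c-\kappa$ and $\rho\le s$. The ratio of $(\Fa\Pa)^j$ tends to $s$ as $j\to\infty$. \qed

\section{Supplementaries of Section~\ref{sec:long}}

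Let $q_i^+(z)$ and $q_i^-(z)$ be the probabilities of moving up and down from level $i$, so that $q_I^+=q_1^-=0$. We will use the following drift identity. At depth $n$, the expected one-step change of $n(n+1)/2$ is
\begin{equation}\label{eq:drift}
-n(q_i^+-q_i^-)+q_i^- .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
An NI agent can simulate any policy and present the same features. The levels then have the same law, and its cost in period $t$ is $c^-z_t\le\kappa y_t+c^-(z_t-y_t)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\paragraph{Constants.} Since $M\rho(c^-)<r$ and $\rho$ is continuous, we can fix $c\in(\kappa,c^-)$, $m>M$ and $r'\in(r/2,r)$ with $m\rho(c)\le r'$. Put $r''=(r+r')/2$ and $\lambda=\min\{\kappa,c^--c\}$. Let $\eta>0$ satisfy
\begin{equation}\label{eq:eta}
3\eta\le(1-\gamma)\mu_1,\qquad2\eta\le(1-\gamma)(m-M),\qquad3\kappa\eta\le r-r''.
\end{equation}
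The last condition gives $p<1/3$. Put $\theta=\kappa\delta+4r\epsilon[I]$, and choose $\xi$ so small that $\delta+\epsilon[I]\le\xi$ implies
\begin{equation}\label{eq:xi}
\delta\le\eta/2,\qquad c\delta+\theta\le\lambda\eta/4,\qquad\theta+\epsilon(cM+r)\le(r''-r')/2 .
\end{equation}
In particular, $\theta\le\kappa\eta$.

\paragraph{Step 1: an optimality equation on the levels.} For $A=(A_1,\dots,A_{I-1})$, with $A_0=A_I=0$, define
\[
\phi_i(A)=\max_{|z-\mu_i|\le\eta}\bigl\{A_iq_i^+(z)-A_{i-1}q_i^-(z)-\kappa z\bigr\},\qquad e_i(A)=\phi_i(A)-A_i+\kappa\mu_i .
\]
These functions are continuous in $A$. Consider the box
\begin{equation}\label{eq:box}
r''[I-i]\le A_i\le2r[I-i]\qquad(1\le i<I).
\end{equation}
On this box $-\theta\le e_i\le\kappa\eta$. The upper bound is immediate, and the lower bound comes from the choice $z=\mu_i+\delta$. Hence $|e_{i+1}-e_i-\kappa(\mu_{i+1}-\mu_i)|\le3\kappa\eta\le r-r''$. Since $[n]=1+\beta[n-1]$, the map
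\[
A_i\longmapsto r+\beta A_{i+1}+\beta\bigl(e_{i+1}-e_i-\kappa(\mu_{i+1}-\mu_i)\bigr)
\]
sends the box into itself. Brouwer's theorem gives a fixed point $A$, which we keep from now on. It satisfies $(1-\beta)A_i=r+\beta(\phi_{i+1}-\phi_i)$.

Define $H_1=0$, $H_{i+1}=H_i+(A_i-r)/\beta$ and $g=r+\phi_1$. The fixed-point equation says that $ri+\phi_i-(1-\beta)H_i$ does not depend on $i$. Thus
\[
g+H_i=ri+\beta H_i+\phi_i\qquad\text{for all }i.
\]

Now fix any policy with finite expected cost in each period; other policies have utility $-\infty$. Let $\E_t$ denote expectation given the history up to and including the action of period $t$. With $i=i_{t-1}$ we have $\E_t[v_t+\beta H_{i_t}]=g+H_i+D_t$, where
\[
D_t=A_iq_i^+(z_t)-A_{i-1}q_i^-(z_t)-\kappa y_t-c^-(z_t-y_t)-\phi_i .
\]
Telescoping gives
\begin{equation}\label{eq:tele}
\E\sum_{t=1}^T\beta^{t-1}v_t=g[T]+H_{i_0}-\beta^T\E H_{i_T}+\E\sum_{t=1}^T\beta^{t-1}D_t .
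\end{equation}

\paragraph{Step 2: the honest policy.} Let $b_i$ be a maximizer in $\phi_i$. For $|j-i|\le1$, \eqref{eq:eta} gives
\[
\gamma b_i\le\mu_i-(1-\gamma)\mu_1+\eta\le\mu_i-2\eta\le b_j .
\]
So the policy $y_t=z_t=b_{i_{t-1}}$ is feasible, and it has $D_t=0$ for all $t$. Moreover,
\[
A_i\bigl(1-q_i^+(b_i)\bigr)+A_{i-1}q_i^-(b_i)=\kappa(\mu_i-b_i)-e_i\le2\kappa\eta .
\]
Since $A_j>r/2$ for $1\le j<I$, each test succeeds with probability at least $1-p$. The levels form a birth--death chain, whose stationary law satisfies $(1-p)\hat q_i\le p\,\hat q_{i+1}$ by detailed balance. This proves (ii).

\paragraph{Step 3: comparing an arbitrary policy with lapses.} Call period $t$ \emph{good} if $y_t$ and $z_t$ both lie within $\eta$ of $\mu_{i_{t-1}}$, and \emph{bad} otherwise. Put $w_t=\mu_{i_{t-1}}-y_t$. In a good period set $u_t=f_t=0$. In a bad period set $u_t=(w_t)_+$ and $f_t=\one\{i_t<i_{t-1}\}$. Define $\nu_t$ by \eqref{eq:nu}. By induction, $\nu_t\le I-i_t$.

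We have $w_1\le\mu_1\le(1-\gamma)M$. For $t\ge2$, the inequalities $y_t\ge\gamma y_{t-1}$ and $w_{t-1}\le u_{t-1}+\eta$ give
\[
w_t\le(1-\gamma)M+\eta+\gamma w_{t-1}\le(1-\gamma)m+\gamma u_{t-1}.
\]
So Lemma~\ref{lem:lapse} applies on every sample path. With
\[
R_t:=u_t\bigl(\kappa-c(1-f_t)\bigr)-r'f_t\,\ell(\nu_{t-1}),
\]
it yields
\begin{equation}\label{eq:R}
\sum_{t=1}^T\beta^{t-1}R_t\le0\qquad\text{for every }T.
\end{equation}

\paragraph{Step 4: a one-period bound.} We claim that for some constant $\lambda'>0$,
\begin{equation}\label{eq:onestep}
D_t\le\E_tR_t-\lambda'\bigl(z_t-y_t+\one\{t\text{ is bad}\}\bigr).
\end{equation}
In a good period, $R_t=0$ and $D_t\le-(c^--\kappa)(z_t-y_t)$ by the definition of $\phi_i$.

Consider a bad period at level $i$. Drop the index $t$, and write $q^\pm=q_i^\pm(z)$ and $\nu=\nu_{t-1}$. Put $\Gamma=A_i(1-q^+)+A_{i-1}q^-$. From $e_i\ge-\theta$ we get $D\le\kappa w-c^-(z-y)-\Gamma+\theta$. Hence, with $w_-=\max\{-w,0\}$,
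\begin{equation}\label{eq:bad}
D-\E_tR\le-\kappa w_--c^-(z-y)+cu(1-q^-)-\bigl(\Gamma-r'q^-\ell(\nu)\bigr)+\theta .
\end{equation}
We also have $\Gamma\ge r''q^-\ell(I-i)\ge r''q^-\ell(\nu)$. For $i\ge2$ this follows from $1-q^+\ge q^-$ and \eqref{eq:box}, and for $i=1$ it is trivial. There are three cases, each using \eqref{eq:xi}.

\emph{Case 1: $z\ge\mu_i-\delta$.} Then $u\le z-y+\delta$. The period is bad, so either $y<\mu_i-\eta$ or $z>\mu_i+\eta$. In both cases $a:=w_-+z-y\ge\eta/2$. The right side of \eqref{eq:bad} is at most
\[
-\lambda a+c\delta+\theta\le-\tfrac\lambda2a\le-\tfrac\lambda4\bigl(z-y+\tfrac\eta2\bigr).
\]

\emph{Case 2: $z<\mu_i-\delta$ and $i\ge2$.} Then $q^-\ge1-\epsilon$ and $u\le M$. The right side is at most
\[
-c^-(z-y)+cM\epsilon-(r''-r')(1-\epsilon)+\theta\le-c^-(z-y)-\tfrac12(r''-r').
\]

\emph{Case 3: $z<\mu_1-\delta$ and $i=1$.} Then $q^-=0$, $\Gamma\ge r''(1-\epsilon)$ and $cu\le c\mu_1\le r'$. The right side is at most
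\[
-c^-(z-y)+r'-r''(1-\epsilon)+\theta\le-c^-(z-y)-\tfrac12(r''-r').
\]
This proves \eqref{eq:onestep}.

\paragraph{Step 5: conclusion.} By \eqref{eq:tele}, \eqref{eq:R} and \eqref{eq:onestep},
\[
\E\sum_{t=1}^T\beta^{t-1}v_t\le g[T]+H_{i_0}-\beta^T\E H_{i_T}-\lambda'\,\E\sum_{t=1}^T\beta^{t-1}\bigl(z_t-y_t+\one\{t\text{ is bad}\}\bigr).
\]
The policy of Step 2 attains equality, with the last sum equal to zero. Let $T\to\infty$, after dividing by $T$ if $\beta=1$. This shows that the policy is optimal, and it proves (iii). Under an NI policy $y_t=0<\mu_1-\eta$, so every period is bad and the policy is strictly worse. This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}
We use only two consequences of accuracy. At every level, a feature $z\ge M+\delta$ succeeds with probability at least $1-\epsilon$. At level $I$, a feature $z<M-\delta$ is demoted with probability at least $1-\epsilon$.

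Fix a lapse $\omega$, of length $T$, with $\zeta:=MS_{c^-}(\omega)-rL(\omega)>0$. Implied constants below depend on $\omega$, $M$ and the agent's parameters, but not on the ladder.

\paragraph{An upper bound for every policy.} Since $c^->\kappa$, we have $v_t\le rI-\kappa z_t$. Also $\Prob(i_{t-1}=i_t=I)\le\Prob(z_t\ge M-\delta)+\epsilon$. Therefore
\begin{equation}\label{eq:upper}
\E v_t\le rI-\kappa M+\kappa M\bigl(\Prob(i_{t-1}<I)+\Prob(i_t<I)\bigr)+O(\xi).
\end{equation}
The same bound holds conditionally on any earlier history.

\paragraph{Executing the lapse.} Let $Y\ge M+\delta$, and suppose the previous period ended at level $I$ with $y=Y$. For $T$ periods the agent does not improve. It games up to $z=Y$ at each $\Pa$ and is idle at each $\Fa$. Afterwards it plays $y=z=Y$. Compared with paying $\kappa Y$ in every period, it saves exactly $YS_{c^-}(\omega)$. After $s$ periods, its depth is at most $\nu_s$ plus twice the number of unsuccessful tests taken with feature $Y$.

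\paragraph{The case $\beta=1$.} Take $Y=M+\delta$, and climb to the top by playing $y=z=Y$. Then repeat the following cycle: execute $\omega$, play $y=z=Y$ for $T$ further periods, and keep doing so until level $I$ is reached.

With probability at least $1-2T\epsilon$, every test with feature $Y$ in the first $2T$ periods succeeds. The cycle then lasts $2T$ periods and has total depth at most $L(\omega)$. Otherwise the depth after $2T$ periods is at most $2T$. For $\epsilon\le1/4$ the upward drift is at least $1/2$, so by \eqref{eq:drift} the remaining duration and total depth have expectation $O(1)$. By the renewal--reward theorem, the utility is at least $rI-\kappa M+\zeta/(2T)-O(\xi)$. An optimal policy earns at least this much, and \eqref{eq:upper} gives the claim for small $\xi$.

\paragraph{The case $\beta<1$.} Let $V(i,x)$ be the optimal utility from state $(i,x)$, and put $J(i,x)=V(i,x)-c^+x$. Then $J$ is the supremum of the discounted net payoff subject to $y_1\ge x$, so it is nonincreasing in $x$. An optimal policy almost surely chooses an action that maximizes
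\[
-\kappa y-c^-(z-y)+\E\bigl[ri'+\beta J(i',\gamma y)\bigr],
\]
where $i'$ is the next level. Idling is free and the level moves by at most one per period, so $|V(i,x)-ri/(1-\beta)|\le r/(1-\beta)^2$. Hence $ri'+\beta J(i',\gamma y)$ varies by at most a constant $C$ over the possible values of $i'$.

Suppose an action has $y>y':=\max\{x,M+\delta\}$. Replacing it by $(y',y')$ changes the law of $i'$ by at most $\epsilon$ in total variation. It therefore gains at least $\kappa(y-y')-C\epsilon$. Consequently an optimal policy always has
\begin{equation}\label{eq:overshoot}
y_t\le Y:=M+\delta+\frac{C\epsilon}{(1-\gamma)\kappa}.
\end{equation}

Whenever $i_t=I$, the agent could thus play $y=z=Y$ once and then execute the lapse. Each unsuccessful test adds at most $2$ to the bound on later depths, so
\[
J(I,x_{t+1})\ge\frac{rI-\kappa M}{1-\beta}+\beta\zeta-O(\xi).
\]
Compare this with the conditional form of \eqref{eq:upper}. For small $\xi$ there is a constant $\zeta'\in(0,1]$ such that
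\[
\sum_{s\ge0}\beta^s\,\Prob(i_{t+s}<I\mid\text{history through period }t)\ge\zeta'
\]
whenever $i_t=I$. The inequality is trivial when $i_t<I$. Taking expectations and averaging over $t$ bounds the lower limit in (c) from below by $(1-\beta)\zeta'$. Shrink $\xi$ if necessary. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

\paragraph{Upper bounds.} Let $c$ be the constant attached to the class of policies in (b). By \eqref{eq:rent}, the total cost up to any time is at least $c\sum_tz_t$. For all $z\ge0$,
\[
z\ge\mu_i\bigl(1-p^-(z-\mu_i)\bigr)-K .
\]
This is trivial for $z\ge\mu_i$, and otherwise follows by writing $\mu_i=z+w$. So, up to an additive $cK$ per period, the expected payoff is at most the expectation of $ri_t-c\mu_{i_{t-1}}\one\{\text{the outcome is not }-1\}$.

Pair each demotion from $i+1$ to $i$ with the preceding promotion from $i$ to $i+1$. Fewer than $I$ promotions remain unpaired. The two periods of a pair average $r(i+\frac12)-\frac c2\mu_i$. A period spent staying at level $i$ yields $ri-c\mu_i$, and this includes $i=1$ because $\mu_1=0$. Therefore
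\begin{equation}\label{eq:flow}
\hat u\le\max\Bigl\{rI-cM,\ \max_{i<I}\Bigl(r\bigl(i+\tfrac12\bigr)-\tfrac c2\mu_i\Bigr)\Bigr\}+cK=rI-\Psi(c)+cK .
\end{equation}

\paragraph{Part (a).} A target policy has $y_t\le Y$, so its average cost is at most $\kappa Y$. At depth $n$, the quantity \eqref{eq:drift} is at most $-dn+p$. Summing over time shows that the average depth is at most $p/d$. Hence $\hat u\ge rI-rp/d-\kappa Y$. Compare this with \eqref{eq:flow} for $c=c^-$.

\paragraph{Part (b).} The right side of \eqref{eq:flow} is at most $I(r-c\Delta\mu/2)_++O(1)$. Idling has positive utility. It therefore suffices to find an NG policy and an NI policy with utility at least $rI-cM/2-O(\sqrt I)$, for $c=\kappa$ and $c=c^-$ respectively.

By \eqref{eq:tail}, there is $Y=M+O(\log I)$ such that the feature $Y$ succeeds with probability at least $1-1/I$ at every level. Its upward drift below the top is at least $d:=1-2/I$. Put $k=\lceil\sqrt I\rceil$. The agent \emph{works}, presenting $z=Y$, until a work period ends at level $I$. It then \emph{rests} for $k$ periods with no effort, and repeats. The NG agent works by improving and the NI agent by gaming. After the first ascent, the cycles are independent and identically distributed.

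A rest ends at depth at most $k$. By optional stopping, the length $N$ of the next work spell satisfies $\E N\le k/d$. By \eqref{eq:drift}, the expected total depth in a cycle is $O(k^2)$. Each cycle lasts at least $k$ periods, so the average depth is $O(k)$. The long-run fraction of work periods is
\[
\frac{\E N}{k+\E N}\le\frac1{1+d}=\frac12+O(1/I).
\]
The NI agent pays $c^-Y$ per work period. The NG agent pays at most $c^+Y$ in the first period of a work spell and $\kappa Y$ in each later one, so its average cost is at most $c^+Y/k+\kappa Y/(1+d)$. In both cases the average cost is at most $cM/2+O(\sqrt I)$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

\emph{Feasibility.} Let $\mu_2,\dots,\mu_I=M$ be evenly spaced with a small gap $\Delta\mu$. Fix $\mu_2$ within the range allowed for the first threshold in Theorem~\ref{thm:main}(b). The threshold $\mu_1$ has no effect in this model, so we may treat it as equal to $\mu_2$. The tests are then $(\Delta\mu,0)$-accurate, and we take $\Delta\mu\le\min\{\eta,\xi\}$.

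The proof of Theorem~\ref{thm:main}(b) used continuity in $z$ only to attain the maximum in $\phi_i$. Here $A_j\ge r''>2\kappa\eta$ for $1\le j<I$, so that maximum is attained, and only at $b_i=\mu_{\min\{i+1,I\}}$. The proof also applies unchanged from any initial state $(i,x)$ with
\[
\mu_i-(1-\gamma)M\le x\le b_i .
\]
From such a state, Step 5 forces all periods to be good and free of gaming, and \eqref{eq:tele} then forces $D_t=0$. So the unique optimal behavior is $y_t=z_t=b_{i_{t-1}}$, which climbs to the top and holds $y_t=M$.

If instead $x>b_i$, every action succeeds. Since $J$ is nonincreasing, idling is then the unique optimal action. The first state with $x\le b_i$ is either the initial state at level $1$ or satisfies $x\ge\gamma\mu_i$. In both cases it lies in the range above.

\emph{Infeasibility.} On any ladder, the two properties used in the proof of Theorem~\ref{thm:main}(c) hold with $\delta=\epsilon=0$. Start from attribute $0$. By \eqref{eq:overshoot}, $y_t\le\mu_I$ for all $t$, so a feasible ladder has $\mu_I\ge M>M^*$. That proof then shows that the optimal agent spends a positive fraction of time below the top, contradicting feasibility. \qed

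\end{document}
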